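# LLM Evaluation under Unknown Adaptive Matchmaking: Low-Rank Structure and Efficiency at Near-Linear Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms that evaluate large language models (LLMs) choose pairwise comparisons in the light of earlier votes, by rules that an analyst seldom knows. We study inference on a functional of a low-rank score tensor from such data. For independent comparisons, Li, Simchi-Levi and Sun proved that a one-step estimator of a sparse functional is efficient when $n\gg C_A^2\,\bar d\,\mathrm{polylog}(\bar d)$. Here $\bar d$ is the largest mode size, and their general bound on $C_A$ is of order $\sqrt{\bar d}$. We show that $n\gg\bar d\log^2\bar d$ suffices, for tensors of any order and under every unknown adaptive policy with overlap. For functionals of finitely many entries, our estimator attains their efficiency bound evaluated at the realized average design, whether or not that design stabilizes. For dense analytic functionals, we obtain asymptotically exact confidence intervals under every policy, and efficiency when the policy settles. For this larger class, order $\bar d\log\bar d$ comparisons are necessary. We construct the required initial estimator and allow the signal strength to vanish.

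## 1. Introduction

Public LLM leaderboards are built from votes on pairs of responses. The pairs do not come from a fixed design. A platform steers traffic toward uncertain matchups (Chiang et al., 2024), users react to published rankings, and the mix of tasks drifts. An analyst sees the order in which the votes arrived, but usually not the probabilities with which the pairs were chosen.

Li, Simchi-Levi and Sun (2026a), hereafter LSS, describe such votes by a Bradley–Terry–Luce model whose scores form a tensor $T^\star$ of low Tucker rank. For i.i.d. comparisons they derive the efficient influence function $\phi^\star$ and the efficiency bound $V_{\rm eff}$. Their main theorem concerns $\psi(T^\star)=\langle\Gamma,T^\star\rangle$, where $\Gamma$ has boundedly many nonzero entries. Given a strong signal and an entrywise accurate initial estimator, their cross-fitted one-step estimator satisfies, with high probability,
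$$
\Big|\hat\psi-\psi(T^\star)-\frac1n\sum_{t=1}^n\phi^\star(X_t,Y_t)\Big|\le C\,C_A\|\Gamma\|_1\frac{\bar d\log^c\bar d}{n}.\tag{1.1}
$$
The factor $C_A$ measures the $\ell_\infty$ operator norm of the inverse information. In general they bound it only by $C\sqrt{\bar d}$, so efficiency is guaranteed for $n\gg\bar d^2$, up to logarithms. Their score-whitened estimator works at near-linear sample size but gives up efficiency. Both analyses require independent folds. We therefore ask:

*Can the efficiency bound be attained from nearly $\bar d$ comparisons when each comparison is chosen, by an unknown rule, after all earlier votes have been seen?*

### 1.1. Our contributions

**Efficiency under every policy.** For targets that depend on finitely many entries, we construct an estimator that is equivalent to an oracle knowing all but boundedly many factor rows (Theorem 4.4). It attains a local lower bound that holds for every policy (Theorem 3.1). In the setting of LSS it needs only $n\gg\bar d\log^2\bar d$.

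**An error bound without $C_A$.** Theorem 4.3 bounds the one-step remainder under adaptive sampling. For i.i.d. data it yields (1.1) with $C_A\log^c\bar d$ replaced by $\log n$, and for arbitrary $\Gamma$ (Corollary 5.2). The initial estimator is constructed, and the signal per entry may tend to zero.

**Dense nonlinear targets.** Theorem 5.1 gives a central limit theorem under every policy for analytic functionals of arbitrarily many entries. It includes targets with standard error $n^{-1/2}$, for which a remainder of order $\bar d/n$ would again require $n\gg\bar d^2$.

**A nearly matching lower bound.** The conclusion of Theorem 5.1 fails for every estimator when $\bar d\le n\le\frac18\bar d\log\bar d$ (Theorem 5.3).

One logarithm separates these sample sizes, and we do not close that gap. Our initial estimator uses exhaustive search, although the later steps are polynomial-time computations. The paper is theoretical and reports no experiments.

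### 1.2. Closely related literature

**Low-rank inference from independent data.** Ma and Xia (2024) study efficient inference for linear forms in tensor completion. Li, Simchi-Levi and Sun (2026b) treat matrix-valued comparison scores with a computable initial estimator. Their inference theory uses a known i.i.d. design and retains a condition on $C_A$. Our initial estimator follows their pattern of a global fit and row-wise refits. Agreement with an oracle that knows the other rows was proved under independent sampling by Chen et al. (2019) for matrix completion, and by Huang and Gu (2026) for generalized factor models.

**Inference from adaptive data.** Han, Sun and Zhang (2022) and Duan, Li and Xia (2024) debias low-rank bandit estimators using known propensities. Sargent et al. (2026) study prediction-powered LLM ranking with adaptive feedback. Lin, Khamaru and Wainwright (2023) treat semiparametric generalized linear models. Shen et al. (2026) prove efficiency in linear models under a stability condition and a negligible product remainder. We know of no earlier efficiency theorem for low-rank models under unknown adaptive policies.

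**Sources of the techniques.** Cancelling nonlinear bias with complex noise goes back to Stefanski (1989). Koltchinskii (2022) develops higher-order bias reduction for high-dimensional independent data. Our online weights adapt the decorrelation method of Deshpande et al. (2018). Our backward pass is a nonlinear counterpart of that method and resembles the backward iteration in Diaconis and Freedman (1999). Stopping on observed information follows Lai and Siegmund (1983). Padding a martingale to a fixed variance is a classical device (Bolthausen, 1982). Theorem 3.1 uses the usual Bayesian argument for locally quadratic likelihoods (Le Cam and Yang, 2000). Theorem 5.3 ties the design to the parameter, in the spirit of Robins and Ritov (1997).

### 1.3. Organization

Section 2 states the model and Section 3 the efficiency bound. Section 4 constructs the estimator and gives the main results. Section 5 covers dense targets, independent sampling and the necessary sample size. All proofs are in the supplementary material.

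## 2. Model setting

Fix an order $m\ge2$ and ranks $r=(r_1,\dots,r_m)$. Mode 1 indexes $d_1\ge2$ models, and the other modes index contexts. Put $\bar d=\max_kd_k$ and $d^\star=\prod_kd_k$.

A *comparison* is a tensor $x=(e_a-e_{a'})\otimes e_{i_2}\otimes\dots\otimes e_{i_m}$ with $a<a'$. It *uses* the rows $(1,a),(1,a'),(2,i_2),\dots,(m,i_m)$. Let $q$ be the uniform law on comparisons. A tensor is *centered* if its sums along mode 1 vanish. For centered $H$,
$$
\mathbb E_q\langle H,X\rangle^2=\frac{2d_1}{d_1-1}\,\frac{\|H\|_F^2}{d^\star}.\tag{2.1}
$$
Write $\sigma(\eta)=1/(1+e^{-\eta})$ and $I=\sigma'$, and fix a constant $K\ge2$.

**Assumption 2.1 (Signal).** For some $\lambda\in(0,1]$,
$$T^\star=\lambda\,\mathcal C\times_1U_1\cdots\times_mU_m,\qquad U_k^\top U_k=d_kI_{r_k},\qquad \mathbf 1^\top U_1=0.$$
The core $\mathcal C$ and each row of each $U_k$ have Euclidean norm at most $K$. Each unfolding satisfies $\sigma_{r_k}(\mathcal C_{(k)})\ge1/K$.

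With $\lambda=1$, this restates the incoherence, boundedness, conditioning and signal-strength conditions of LSS. Our sample sizes are expressed through
$$d_\lambda=\bar d/\lambda^2 .$$

**Assumption 2.2 (Adaptive policy with overlap).** Let $\mathcal F_t$ be generated by the first $t$ comparisons and votes. Given $\mathcal F_{t-1}$, the comparison $X_t$ has a law $\Pi_t$ with $c_pq\le\Pi_t\le C_pq$ for every history. The vote satisfies $\mathbb P(Y_t=1\mid\mathcal F_{t-1},X_t)=\sigma(\eta_t^\star)$, where $\eta^\star_t=\langle T^\star,X_t\rangle$.

This is the overlap condition of LSS, imposed conditionally on the past. The *policy*, meaning the map from histories to $\Pi_t$, is otherwise arbitrary and unknown. We write $s_t=Y_t-\sigma(\eta^\star_t)$ for the scalar score.

For a tensor $G$, let $G^{k,i}$ be its $i$th slice along mode $k$, and define
$$\|G\|_{\rm sl}^2=\sum_kd_k\sum_i\|G^{k,i}\|_1^2\ \le\ m\bar d\,\|G\|_1^2 .$$

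**Assumption 2.3 (Target).** The real-valued functional $\psi$ is of one of two types.

- *Finite-entry.* It depends on a set $\Omega$ of at most $K$ entries, through a $C^2$ function whose first and second derivatives are bounded by $K$. We put $\Lambda=\sqrt{\bar d}$.
- *Analytic.* It extends holomorphically to the complex tensors with $\|T-T^\star\|_\infty<\lambda/K$. We let $\Lambda$ be the supremum of $\|\nabla\psi(T)\|_{\rm sl}$ over that set.

Throughout, $\Gamma=\nabla\psi(T^\star)$. Constants $c,C>0$ depend only on $m,r,K,c_p,C_p$. Tuning may use these quantities and $\lambda$, which is needed only up to a constant factor. Limits are taken as $n\to\infty$ along arbitrary sequences of dimensions, tensors, targets and policies that satisfy Assumptions 2.1–2.3. Any estimator is set to zero where it is undefined.

## 3. Semiparametric efficiency under an adaptive policy

### 3.1. Tangent space and information

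The tangent space of the centered rank-$r$ tensors at $T^\star$ is
$$
\mathbb T=\Big\{\dot{\mathcal C}\times_1U_1\cdots\times_mU_m+\sum_k\mathcal C\times_k\dot U_k\times_{j\ne k}U_j:\ \mathbf 1^\top\dot U_1=0\Big\}.
$$
For a design $\Pi$, define the operator $A_\Pi$ on $\mathbb T$ by $\langle H,A_\Pi H'\rangle=\mathbb E_\Pi[I(\eta^\star)\langle H,X\rangle\langle H',X\rangle]$. The efficient direction and efficiency bound of LSS are
$$H^\star_\Pi=A_\Pi^{-1}P_{\mathbb T}\Gamma,\qquad V_{\rm eff}(\Pi)=\langle\Gamma,H_\Pi^\star\rangle .$$
By (2.1), every design with overlap has $V_{\rm eff}(\Pi)\asymp V_0:=d^\star\|P_{\mathbb T}\Gamma\|_F^2$. Always $V_0\le C\Lambda^2$ (Appendix A.3). The bounded-support and alignment conditions of LSS imply $V_0\asymp\|\Gamma\|_{\rm sl}^2$.

### 3.2. The efficiency bound

An adaptive policy may have random information even in the limit, so the benchmark must be random too. Let $\mathbb S\subset\mathbb T$ be a deterministic subspace of fixed dimension $p$. Choose an orthogonal basis $H_1,\dots,H_p$ with $\|H_i\|_F^2=d^\star$, and put
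$$
x_t=(\langle H_i,X_t\rangle)_i,\quad g=(\langle\Gamma,H_i\rangle)_i,\quad S_n=\sum_{t\le n}s_tx_t,\quad \mathcal I_n=\sum_{t\le n}I(\eta_t^\star)x_tx_t^\top .
$$
An oracle that is uncertain only about the directions in $\mathbb S$ has linearized maximum likelihood estimator and squared standard error
$$\psi_{\mathbb S}=\psi(T^\star)+g^\top\mathcal I_n^{-1}S_n,\qquad {\rm se}_{\mathbb S}^2=g^\top\mathcal I_n^{-1}g .$$

**Theorem 3.1 (Information lower bound).** *Suppose $\Lambda\sqrt{d_\lambda/n}=o(|g|)$. There are centered tensors $T_b$, $b\in\mathbb R^p$, of rank at most $r$, with $\|T_b-T^\star\|_\infty=o(\lambda)$ for each fixed $b$, that have the following property. Under $\mathbb P_\nu$, draw $b\sim N(0,\nu^2I_p)$ and generate the votes from $T_b$, leaving the policy unchanged. Then, for every estimator $\check\psi$ and every $z>0$,*
$$
\limsup_{\nu\to\infty}\ \limsup_{n\to\infty}\ \mathbb P_\nu\big(|\check\psi-\psi(T_b)|\le z\,{\rm se}_{\mathbb S}\big)\le2\Phi(z)-1 .
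$$
*If $\check\psi=\psi_{\mathbb S}+o_P({\rm se}_{\mathbb S})$ under $T^\star$, the probability converges to $2\Phi(z)-1$ in the same iterated limit.*

We call an estimator *efficient* if it attains this bound for some $\mathbb S$. For i.i.d. sampling from $\Pi$ and $\mathbb S={\rm span}(H^\star_\Pi)$, one has $n\,{\rm se}_{\mathbb S}^2/V_{\rm eff}(\Pi)\to1$ in probability, which recovers the usual notion.

## 4. One-step estimation and upper bound analysis

Split the rounds into consecutive segments $\mathcal D_1,\dots,\mathcal D_4$ of lengths $\ell,\ \ell,\ n_1=n-3\ell,\ \ell$. For a large constant $C_1$, assume
$$C_1d_\lambda\log^2n\le\ell\le n/4,\qquad\text{and put}\quad\varepsilon=\sqrt{d_\lambda\log n/\ell}.\tag{4.1}$$

### 4.1. Initial estimator and local coordinates

**Proposition 4.1 (Initial estimator).** *From $\mathcal D_1$ one can construct $\hat{\mathcal C}$ and $\hat U_k$ such that, with probability at least $1-Cn^{-2}$, we have $\hat U_k^\top\hat U_k=d_kI$, $\mathbf 1^\top\hat U_1=0$ and*
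$$\|\hat{\mathcal C}-\mathcal C\|_F+\max_k\|\hat U_k-U_k\|_{2,\infty}\le C\varepsilon$$
*for some factorization as in Assumption 2.1.*

Let $\bar\Theta$ consist of the tuples $\theta=(W_0,W_1,\dots,W_m)$, where $W_0$ has the shape of the core and $W_k\in\mathbb R^{d_k\times r_k}$. Give it the inner product with norm $\|\theta\|^2=\|W_0\|_F^2+\sum_k\|W_k\|_F^2/d_k$. Let $\Theta$ be the subspace on which $\hat U_k^\top W_k=0$ for all $k$ and $\mathbf 1^\top W_1=0$, and let $P$ be the orthogonal projection onto it. Define
$$T(\theta)=\lambda\,(\hat{\mathcal C}+W_0/\lambda)\times_1(\hat U_1+W_1/\lambda)\cdots\times_m(\hat U_m+W_m/\lambda).$$

We allow complex $\theta$, extending inner products bilinearly and keeping norms Hermitian. Let $|\theta|_\infty$ be the largest modulus of a coordinate of $\theta/\lambda$, and let $\mathbb B(\rho)=\{\theta\in\Theta_{\mathbb C}:|\theta|_\infty\le\rho\}$. On the event of Proposition 4.1, $T^\star=T(\theta^\star)$ for a real $\theta^\star\in\mathbb B(C\varepsilon)$ (Appendix A.3).

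Let $z_t,\gamma\in\Theta$ be the gradients at zero of $\langle T(\theta),X_t\rangle$ and $\psi(T(\theta))$. Put
$$
\hat T=T(0),\quad p_t(\theta)=\sigma(\langle T(\theta),X_t\rangle),\quad \hat I_t=I(\langle\hat T,X_t\rangle),\quad \hat A_E=\frac1{|E|}\sum_{t\in E}\hat I_t\,z_t\otimes z_t .
$$
For an analytic target set $\psi^\circ=\psi$. For a finite-entry target, let $\psi^\circ$ be its first-order Taylor polynomial at $\hat T$.

### 4.2. The one-step estimator

Let $\zeta=2e^{i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[-\pi,\pi]$. Then
$$\mathbb E\zeta=1,\qquad\mathbb E\zeta^k=0\quad(k\ge2).\tag{4.2}$$
Draw independent copies $\zeta_t$, independently of the data. Fix small constants $\beta,\delta$, then a large $C_0$, and then $C_1$. Put $L=\lceil C_0d_\lambda\log n\rceil$ and $J=\lceil C_0\log n\rceil$.

> **Algorithm 1. One-step estimator with a backward pass.**
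>
> 1. Using only the first $n-\ell$ rounds, choose an interval $E\subset\mathcal D_3$ with $|E|\ge L$ and real weights $(w_t)_{t\in E}$.
> 2. Take consecutive batches $\mathcal B_1,\dots,\mathcal B_J$ from $\mathcal D_4$, in chronological order, with sizes $L_j=L+\lfloor\ell/(4j^2)\rfloor$. They fit by (4.1). Define
> $$F_j(\theta)=\theta+\frac{\beta}{L_j}\sum_{t\in\mathcal B_j}\zeta_t\{Y_t-p_t(\theta)\}z_t .$$
> 3. Starting from zero, apply $F_J$ first and $F_1$ last. After each step, project onto $\mathbb B(\delta)$ in the norm $\|\cdot\|$. Call the result $\tilde\theta$.
> 4. Output
> $$\hat\psi_w={\rm Re}\Big[\psi^\circ(T(\tilde\theta))+\frac1{|E|}\sum_{t\in E}w_t\{Y_t-p_t(\tilde\theta)\}\Big].$$

The last line has the same form as the estimator of LSS. The difference is the point $\tilde\theta$, which can be substituted into a holomorphic function at no dimensional cost.

**Proposition 4.2 (Dimension-free substitution).** *There is a constant $C_2$ with the following property. Condition on $\mathcal F_{n-\ell}$, on the event of Proposition 4.1. Let $f$ be holomorphic near $\mathbb B(C_2\varepsilon)$, with $\|\nabla f\|\le M$ on that set. For $n^{-2}\le\alpha\le1/3$, with probability at least $1-C\alpha$, we have $\tilde\theta\in\mathbb B(C_2\varepsilon)$ and*
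$$|f(\tilde\theta)-f(\theta^\star)|\le CM\sqrt{\log(1/\alpha)/\ell}.$$

### 4.3. Main error bound and efficiency

Define the imbalance and the size of the weights by
$$\Delta_w=\Big\|\gamma-\frac1{|E|}\sum_{t\in E}\hat I_tw_tz_t\Big\|,\qquad\bar w^2=\frac1{|E|}\sum_{t\in E}w_t^2 .$$

**Theorem 4.3 (Error bound for the one-step estimator).** *Assume (4.1), and let $n^{-2}\le\alpha\le1/3$. Under every policy, with probability at least $1-C\alpha$,*
$$
\Big|\hat\psi_w-\psi(T^\star)-\frac1{|E|}\sum_{t\in E}w_ts_t\Big|\le C(\Delta_w+\bar w\varepsilon)\sqrt{\frac{\log(1/\alpha)}{\ell}}+C\Lambda\frac{\sqrt{d_\lambda}\,\log n}{\ell}.
$$

Now let the target be finite-entry. Let $R$ contain the rows $(k,i)$ such that $i$ is the mode-$k$ index of an entry in $\Omega$ and $d_k\ge\sqrt{\bar d}$. Let $\mathbb T_R\subset\mathbb T$ consist of the centered versions of the tensors $\sum_k\mathcal C\times_k\dot U_k\times_{j\ne k}U_j$ with $(\dot U_k)$ supported on $R$. This is the tangent space of an oracle that knows the core and all other rows.

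Let $\bar\Theta_R\subset\bar\Theta$ be the coordinate subspace of the rows in $R$. Take $E=\mathcal D_3$, and let $\hat h\in P\bar\Theta_R$ solve the localized information equation
$$\langle\hat A_E\hat h-\gamma,v\rangle=0\qquad\text{for all }v\in P\bar\Theta_R .\tag{4.3}$$
Let $\hat\psi_{\rm loc}$ be the output of Algorithm 1 with $w_t=\langle\hat h,z_t\rangle$, and put $\widehat{\rm se}_{\rm loc}^2=\langle\gamma,\hat h\rangle/n_1$. Write $\bar\Pi=n^{-1}\sum_t\Pi_t$ for the realized average design.

**Theorem 4.4 (Efficiency under every policy).** *Let $\psi$ be finite-entry with $V_0\ge c\bar d$. Suppose $\bar d\to\infty$ and $n/(d_\lambda\log^2n)\to\infty$. Choose $\ell=o(n)$ with $\ell\gg\sqrt{nd_\lambda}\log n+n/\sqrt{\bar d}$. Under every policy,*
$$
\hat\psi_{\rm loc}=\psi_{\mathbb T_R}+o_P({\rm se}_{\mathbb T_R}),\qquad\frac{\widehat{\rm se}_{\rm loc}}{{\rm se}_{\mathbb T_R}}\xrightarrow{P}1,\qquad\frac{n\,\widehat{\rm se}_{\rm loc}^2}{V_{\rm eff}(\bar\Pi)}\xrightarrow{P}1 .
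$$
*In particular, $\hat\psi_{\rm loc}$ is efficient. If the matrix $\mathcal I_n/n$ for $\mathbb T_R$ differs from a deterministic matrix by $o_P(1)$, then also*
$$\{\hat\psi_{\rm loc}-\psi(T^\star)\}/\widehat{\rm se}_{\rm loc}\xrightarrow{d}N(0,1).$$

The requirement $V_0\ge c\bar d$ is the alignment condition of LSS when $\|\Gamma\|_F\asymp1$. For $\lambda=1$, the sample size condition is equivalent to $n\gg\bar d\log^2\bar d$. The last hypothesis concerns one matrix of bounded size. It holds, for example, for every deterministic sequence of designs, however they drift. Without it, the Wald interval has nominal coverage on local average, in the sense of Theorem 3.1. Section 5.1 gives pointwise coverage under every policy.

### 4.4. Proof outline and technical challenges

The factor $C_A$ in (1.1) enters through entrywise bounds on the efficient direction, which control the second-order bias. Adaptivity adds a further bias, because later comparisons can be chosen to align with earlier estimation errors.

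The backward pass addresses both. Imagine starting it at $\theta^\star$ and revealing the votes in chronological order. Each new vote perturbs the *input* of a map determined by earlier data. By (4.2), every nonlinear term in the resulting change has mean zero, and the linear term is a multiple of $s_t$. Every holomorphic function of the output is therefore a martingale.

The main difficulty is that the maps contract in $\|\cdot\|$, while holomorphy requires control of $|\cdot|_\infty$. Lemma C.1 supplies this control by showing that a perturbation spread over many directions stays spread out. Projection then couples the actual pass to the imagined one. For Theorem 4.4, a bounded set of rows carries almost all of the efficient direction. The dependence of $\hat h$ on the votes is thus confined to finitely many dimensions.

## 5. Online weights and extensions

### 5.1. Dense targets and coverage under every policy

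A dense target does not localize, so we solve its information equation online. Put $h_0=\hat A_{\mathcal D_2}^{-1}\gamma$ and $\hat V=\langle\gamma,h_0\rangle$. Numbering the rounds of $\mathcal D_3$ as $1,\dots,n_1$, define
$$
w_t=\langle h_{t-1},z_t\rangle,\qquad h_t=h_{t-1}+L^{-1}(\gamma-\hat I_tw_tz_t),\qquad Q_t=\sum_{t'\le t}\hat I_{t'}w_{t'}^2 .\tag{5.1}
$$
Let $\tau$ be the first $t$ with $Q_t\ge n_1\hat V$, or $n_1$ if there is none. Run Algorithm 1 with $E=\{1,\dots,\tau\}$. With an independent $Z\sim N(0,1)$, set
$$
\hat\psi_{\rm on}=\hat\psi_w+\frac{\sqrt{(n_1\hat V-Q_\tau)_+}}{\tau}Z,\qquad\widehat{\rm se}_{\rm on}=\frac{\sqrt{n_1\hat V}}{\tau}.
$$
We say that the policy *settles* on a deterministic design $\Pi$ with overlap if
$$\max_{\ell<t\le n}\mathbb E\|A_{\Pi_t}H^\star_\Pi-P_{\mathbb T}\Gamma\|_F^2=o(\|P_{\mathbb T}\Gamma\|_F^2).$$
This includes i.i.d. sampling and policies with $\Pi_t/\Pi\to1$ uniformly after round $\ell$.

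**Theorem 5.1 (CLT under every policy).** *Suppose*
$$\frac{\Lambda^2}{V_0}\cdot\frac{d_\lambda\log^2n}{n}\to0,$$
*and choose $\ell=o(n)$ with $\ell\gg\Lambda\sqrt{nd_\lambda/V_0}\,\log n$. Under every policy,*
$$\{\hat\psi_{\rm on}-\psi(T^\star)\}/\widehat{\rm se}_{\rm on}\xrightarrow{d}N(0,1),$$
*and $\widehat{\rm se}_{\rm on}^2\asymp V_0/n$ with probability tending to one. If the policy settles on $\Pi$, then $\hat\psi_{\rm on}$ is efficient, $n\,\widehat{\rm se}_{\rm on}^2/V_{\rm eff}(\Pi)\to1$ in probability, and*
$$\hat\psi_{\rm on}-\psi(T^\star)=\frac1n\sum_{t=1}^n\langle H^\star_\Pi,X_t\rangle s_t+o_P\big(\sqrt{V_0/n}\big).$$

For example, take $\lambda=1$ and $\psi(T)=\mathbb E_q[\sigma(\langle T,X\rangle)^2+\sigma(-\langle T,X\rangle)^2]$, the probability that two independent judges agree. Its gradient has entries $O(1/d^\star)$, so $\Lambda\le C$. Moreover $T^\star\in\mathbb T$ and
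$$\langle\Gamma,T^\star\rangle=2\,\mathbb E_q[\{2\sigma(\eta^\star)-1\}I(\eta^\star)\eta^\star]\ge c,$$
so $V_0\asymp1$. This target therefore admits root-$n$ inference once $n\gg\bar d\log^2\bar d$.

### 5.2. Independent sampling

For i.i.d. data from an unknown $\Pi$, take $n$ divisible by four, $\ell=n/4$, $E=\mathcal D_3$ and $w_t=\langle h_0,z_t\rangle$. Let $\hat\psi_{\rm cf}$ average Algorithm 1 over the four cyclic rotations of the segments.

**Corollary 5.2 (Removal of $C_A$).** *If $n\ge4C_1d_\lambda\log^2n$, then with probability at least $1-Cn^{-2}$,*
$$\Big|\hat\psi_{\rm cf}-\psi(T^\star)-\frac1n\sum_{t=1}^n\langle H_\Pi^\star,X_t\rangle s_t\Big|\le C\Lambda\frac{\sqrt{d_\lambda}\,\log n}{n}.$$
*For a linear target and $\lambda=1$, the right side is at most $C\|\Gamma\|_1\bar d\log n/n$.*

### 5.3. A necessary sample size

**Theorem 5.3 (Lower bound on the sample size).** *Let $d_1=\dots=d_m=d\to\infty$, $\lambda=1$, $r=(1,\dots,1)$ and $c_p<1<C_p$. Suppose $d\le n\le\frac18d\log d$. Let $\psi$ be the average score of the first $\lceil d^{1/8}\rceil$ models over all contexts. For every sequence of estimators $\check\psi$, there are tensors and policies with $V_0\asymp\Lambda^2\asymp d^{7/8}$ and $\Pi_t/q\to1$ uniformly, such that*
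$$\liminf\ \mathbb P\Big(|\check\psi-\psi(T^\star)|\ge\frac1{3\log^2d}\Big)\ge\frac12 .$$

These policies settle on the uniform design, where the efficient standard error is $O(d^{-1/16})$. Each is tailored to its tensor. This is permitted because the policy is unknown and Theorem 5.1 covers every pair of a tensor and a policy.

# Supplementary material

Appendix A contains the tools, the initial estimator and the local geometry. Appendices B–D prove the results of Sections 3–5. We abbreviate $d=d_\lambda$ and write $\mathbb E_{t-1}$ for expectation given the past.

## Appendix A. Setup and technical tools

### A.1. Two cited results

*Freedman's inequality* (Tropp, 2011). Let $M_t$ be a martingale of symmetric $N\times N$ matrices with $M_0=0$. Suppose its increments have norm at most $B$ and its predictable quadratic variation has norm at most $v$. Then
$$\mathbb P(\max_t\|M_t\|\ge y)\le2N\exp\{-y^2/(2v+2By/3)\}.$$
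We apply this separately to real and imaginary parts.

*Martingale CLT* (Hall and Heyde, 1980, Section 3.2). The sum of a square-integrable martingale difference array converges to $N(0,1)$ if its conditional variances sum to $1+o_P(1)$ and the conditional Lindeberg condition holds.

### A.2. Proof of Proposition 4.1

**Step 1: least squares over a finite class.** Before an interval $E$ of rounds, fix a set $\mathcal X$ of comparisons and a finite class $\mathcal P$ of $[0,1]$-valued functions. Let $\hat p\in\mathcal P$ minimize $\sum_{t\in E}1_{\mathcal X}(X_t)\{Y_t-p(X_t)\}^2$. Put $p^\star(x)=\sigma(\langle T^\star,x\rangle)$ and $\mathcal R(p)=\mathbb E_q[1_{\mathcal X}(p-p^\star)^2]$.

The excess loss of $p$ over $p^\star$ in one round has modulus at most $2\cdot1_{\mathcal X}|p-p^\star|$. Its conditional mean lies between $c_p\mathcal R(p)$ and $C_p\mathcal R(p)$. By Freedman's inequality and a union bound, each cumulative excess loss is within $\frac12c_p|E|\mathcal R(p)+C\log(n|\mathcal P|)$ of its compensator. Hence, with probability at least $1-n^{-4}$,
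$$\mathcal R(\hat p)\le C\min_{p\in\mathcal P}\mathcal R(p)+C\log(n|\mathcal P|)/|E| .$$

**Step 2: global fit.** Apply Step 1 to the first half of $\mathcal D_1$, using all comparisons and an entrywise $n^{-1}$-net of the tensors in Assumption 2.1. Entries are Lipschitz in $C\bar d$ bounded parameters, so the net has log-cardinality at most $C\bar d\log n$. The link $\sigma$ is bi-Lipschitz on bounded intervals. By (2.1), the fit $\check T$, with core $\check{\mathcal C}$ and factors $\check U_k$, satisfies
$$\|\check T-T^\star\|_F^2\le Cd^\star\lambda^2\varepsilon^2.$$

Let $\check P_k$ project onto the columns of $\check U_k$. Then
$$\lambda K^{-1}\sqrt{d^\star/d_k}\,\|(I-\check P_k)U_k\|_F\le\|(I-\check P_k)T^\star_{(k)}\|_F\le\|T^\star-\check T\|_F .$$
After rotating each $U_k$, and the core accordingly, this gives $\|\check U_k-U_k\|_F^2\le Cd_k\varepsilon^2$. Multiplying each tensor by its own transposed factors gives $\|\check{\mathcal C}-\mathcal C\|_F\le C\varepsilon$.

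**Step 3: row refits.** Fix a row $(k,i)$ with true value $u^\star$, and let $\check T^u$ be $\check T$ with that row replaced by $u$. Let $\mathcal X$ be the set of comparisons using the row, so $q(\mathcal X)\ge1/d_k$. Given $X\in\mathcal X$, the remaining indices are uniform. Orthogonality of the factors and Step 2 give
$$
\mathbb E_q[\langle\check T^u-\check T^{u^\star},X\rangle^2\mid\mathcal X]\asymp\lambda^2|u-u^\star|^2,\qquad\mathbb E_q[\langle\check T^{u^\star}-T^\star,X\rangle^2\mid\mathcal X]\le C\lambda^2\varepsilon^2 .
$$
Apply Step 1 to the second half of $\mathcal D_1$, with $u$ in an $n^{-1}$-net of the ball of radius $K$. Simultaneously for all rows, the minimizers satisfy
$$|\hat u-u^\star|^2\le C\varepsilon^2+Cd_k\log n/(\lambda^2\ell)\le C\varepsilon^2.$$
Center the first refitted factor, and then replace each factor $U$ by $U(U^\top U/d_k)^{-1/2}$. Both operations move each row by $O(\varepsilon)$. Take $\hat{\mathcal C}=\check{\mathcal C}$. ∎

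### A.3. Local geometry

Work on the event of Proposition 4.1. Put $O_k=\hat U_k^\top U_k/d_k=I+O(\varepsilon)$. Define $\theta^\star$ by
$$W_k=\lambda(U_kO_k^{-1}-\hat U_k),\qquad W_0=\lambda(\mathcal C\times_1O_1\cdots\times_mO_m-\hat{\mathcal C}).$$
Then $\theta^\star\in\mathbb B(C\varepsilon)$ and $T(\theta^\star)=T^\star$.

**Norms.** The projection $P$ subtracts $\hat U_k\hat U_k^\top W_k/d_k$ from $W_k$, and also the column means when $k=1$. Since the rows of $\hat U_k$ are bounded, there is a constant $C_P\ge1$ with
$$|P\theta|_\infty\le C_P|\theta|_\infty,\qquad|\theta|_\infty\le\sqrt d\,\|\theta\|.\tag{A.1}$$
Let $|v|_x$ be the Euclidean norm of the core part of $v$ together with the rows used by $x$. Then
$$|v|_x\le\sqrt{\bar d}\,\|v\|,\qquad\mathbb E_q|v|_X^2\le2\|v\|^2.\tag{A.2}$$

**Derivatives.** The gap $\langle T(\theta),x\rangle$ is $\lambda$ times a polynomial, with bounded degree and coefficients, in the corresponding coordinates of $\theta/\lambda$. For a small constant $\delta_1$, its imaginary part has modulus below 1 on $\mathbb B(\delta_1)$. So $p_t$ is holomorphic near that set, and for $\theta$ in it,
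$$
\begin{gathered}
|\langle DT(0)v,x\rangle|\le C|v|_x,\qquad|\langle\{DT(\theta)-DT(0)\}v,x\rangle|\le C|\theta|_\infty|v|_x,\\
|Dp_t(\theta)v-\hat I_t\langle z_t,v\rangle|\le C|\theta|_\infty|v|_{X_t}.
\end{gathered}\tag{A.3}
$$
The first line holds for $v\in\bar\Theta_{\mathbb C}$ and the second for $v\in\Theta_{\mathbb C}$. In particular, $\|z_t\|\le C\sqrt{\bar d}$.

For $v=(W_0,\dots,W_m)\in\Theta$, the $m+1$ summands of $DT(0)v$ are orthogonal. Therefore
$$\|DT(0)v\|_F^2/d^\star=\|W_0\|_F^2+\sum_k\|W_k\hat{\mathcal C}_{(k)}\|_F^2/d_k\asymp\|v\|^2 .$$
By (2.1) and overlap, for a constant $c_1>0$,
$$c_1\,{\rm Id}\preceq\mathsf A_t:=\mathbb E_{t-1}[\hat I_tz_t\otimes z_t]\preceq C\,{\rm Id}.\tag{A.4}$$

**The target.** An entry of $DT(\theta)v$ is bounded by $C$ times the sum of the norms of $W_0$ and of that entry's $m$ rows. Cauchy–Schwarz over slices gives $|\langle G,DT(\theta)v\rangle|\le C\|G\|_{\rm sl}\|v\|$. Thus $\|\nabla(\psi^\circ\circ T)\|\le C\Lambda$ on $\mathbb B(\delta_1)$, for $\delta_1$ small. The Schwarz lemma along complex lines through zero yields
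$$\|\gamma\|\le C\Lambda,\qquad\|\nabla(\psi^\circ\circ T)(\theta)-\gamma\|\le C\Lambda|\theta|_\infty.\tag{A.5}$$

**The true tangent space.** The map $\dot T=DT(\theta^\star)$ sends $\Theta$ onto $\mathbb T$. Indeed, $O_k$ is invertible, so any $\dot U_k$ can be written as $U_kN+W$ with $\hat U_k^\top W=0$. The term $U_kN$ can be absorbed into $\dot{\mathcal C}$. By (A.3) and (2.1), $\|\dot Tv\|_F^2\asymp d^\star\|v\|^2$.

Define $\gamma^\star$ and $\mathsf A^\star_\Pi$ on $\Theta$ by $\langle\gamma^\star,v\rangle=\langle\Gamma,\dot Tv\rangle$ and $\langle u,\mathsf A_\Pi^\star v\rangle=\langle\dot Tu,A_\Pi\dot Tv\rangle$. With $h^\star=(\mathsf A^\star_\Pi)^{-1}\gamma^\star$, we have $H^\star_\Pi=\dot Th^\star$ and $V_{\rm eff}(\Pi)=\langle\gamma^\star,h^\star\rangle$. From (A.3), (A.5) and, for finite-entry targets, Taylor's theorem,
$$
\begin{gathered}
V_0\asymp\|\gamma^\star\|^2\le C\Lambda^2,\qquad\|\gamma-\gamma^\star\|\le C\Lambda\varepsilon,\qquad\|\mathsf A_t-\mathsf A^\star_{\Pi_t}\|\le C\varepsilon,\\
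|\psi^\circ(T^\star)-\psi(T^\star)|\le C\Lambda\sqrt d\,\log n/\ell .
\end{gathered}\tag{A.6}
$$

**Sampling.** Fix an interval $E$ after $\mathcal D_1$ with $|E|\ge L$. Given the past, with probability at least $1-n^{-5}$,
$$
\frac1{|E|}\sum_{t\in E}|v|_{X_t}^2\le C\|v\|^2\ \ \text{for all }v,\qquad\Big\|\frac1{|E|}\sum_{t\in E}(\zeta_t\hat I_tz_t\otimes z_t-\mathsf A_t)\Big\|\le C\sqrt{\frac{d\log n}{|E|}},\tag{A.7}
$$
and the second bound also holds with $\zeta_t$ replaced by 1. For the first bound, Freedman's inequality shows that each row of mode $k$ is used at most $C|E|/d_k$ times. For the second, the increments have norm at most $C\bar d$ and the quadratic variation is at most $C\bar d|E|$. The constants do not depend on $C_0$ or $C_1$. A union bound covers all such intervals.

## Appendix B. Proof for Section 3

Use the coordinates of Appendix A.3 with $\hat T=T^\star$. Write $H_i=DT(0)v_i$, where $\|v_i\|\le C$, and put $T_b=T(n^{-1/2}\sum_ib_iv_i)$. Since $|g|^2\le V_0\le C\Lambda^2$, the hypothesis implies $d/n\to0$.

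**Step 1: quadratic expansion.** Fix $b$. By (A.1)–(A.3), $\|T_b-T^\star\|_\infty=O(\sqrt{\bar d/n})=o(\lambda)$. Moreover, $\langle T_b-T^\star,X_t\rangle=n^{-1/2}b^\top x_t+r_t$ with $\sum_t\mathbb Er_t^2=O(d/n)$. A Taylor expansion shows that the likelihood ratio $\mathcal L_n(b)$, in which the policy cancels, satisfies
$$\log\mathcal L_n(b)=\mathcal Q_n(b)+o_P(1),\qquad\mathcal Q_n(b)=b^\top S_n/\sqrt n-b^\top\mathcal I_nb/(2n).$$
Each round multiplies the second moment of the likelihood ratio by at most $1+C|b|^2/n$. Hence $\mathcal L_n(b)$ is uniformly integrable. It follows that the data laws under $T_b$ and under $\mathbb P_\nu$ are contiguous to that under $T^\star$.

Also $S_n=O_P(\sqrt n)$. The matrix $\mathcal I_n/n$ differs from its compensator by $O_P(\sqrt{\bar d/n})$, so its eigenvalues lie in $[c,C]$ with probability tending to one.

**Step 2: the posterior.** On the event that these eigenvalue bounds hold and $|S_n|\le M\sqrt n$, the function $e^{\mathcal Q_n}$ is bounded uniformly in $b$, and its prior integral is bounded below. On this event, $\mathcal L_n(b)-e^{\mathcal Q_n(b)}\to0$ in $L^1$ for each $b$. Apply dominated convergence in $b$ and let $M$ grow. The posterior is then within $o_P(1)$, in total variation, of the normal law with precision $\mathcal I_n/n+\nu^{-2}I_p$ and mean $(\mathcal I_n/n+\nu^{-2}I_p)^{-1}S_n/\sqrt n$. Contiguity transfers this to $\mathbb P_\nu$.

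Under $T_b$, $\limsup_n\mathbb E|S_n|/\sqrt n\le C(1+|b|)$. In the iterated limit, the posterior can therefore be replaced by $N(\sqrt n\,\mathcal I_n^{-1}S_n,\ n\mathcal I_n^{-1})$.

**Step 3: the target.** By (A.5) and Taylor's theorem, for fixed $b$,
$$\psi(T_b)=\psi(T^\star)+g^\top b/\sqrt n+O(\Lambda\sqrt d/n).$$
The last term is $o(|g|/\sqrt n)$. So, given the data, $\{\psi(T_b)-\psi_{\mathbb S}\}/{\rm se}_{\mathbb S}$ is standard normal in the iterated limit. No interval of length $2z$ has normal probability above $2\Phi(z)-1$, and the centered interval attains this value. Finally, contiguity preserves the relation $\check\psi=\psi_{\mathbb S}+o_P({\rm se}_{\mathbb S})$. ∎

## Appendix C. Proofs for Section 4

### C.1. Perturbations of holomorphic functions

For a random $\Delta\in\Theta_{\mathbb C}$, put $\mathfrak v(\Delta)=\sup_{\|u\|\le1}\mathbb E|\langle u,\Delta\rangle|^2$. This can be smaller than $\mathbb E\|\Delta\|^2$ by a factor of order $\bar d$.

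**Lemma C.1.** *Let $f$ be holomorphic near $\theta+\mathbb B(\rho)$, with $\|\nabla f\|\le M$ on that set. If $\sqrt d\,\|\Delta\|\le\kappa\rho/C_P$ almost surely, with $\kappa<1$, then*
$$\mathbb E|f(\theta+\Delta)-f(\theta)|^2\le M^2\,\mathfrak v(\Delta)/(1-\kappa^2).$$

*Proof.* Put $\rho'=\lambda\rho/C_P$. By (A.1), we may expand $\nabla f(\theta+\rho'Py)=\sum_{\mathbf k}a_{\mathbf k}y^{\mathbf k}$ on the closed unit polydisc in the coordinates of $\bar\Theta_{\mathbb C}$. Parseval's identity on the torus gives $\sum_{\mathbf k}\|a_{\mathbf k}\|^2\le M^2$. Take $y=\Delta/\rho'$, so that $\sum_i|y_i|^2\le\kappa^2$. Integrating the gradient along the segment and applying Cauchy–Schwarz,
$$
|f(\theta+\Delta)-f(\theta)|^2=\Big|\sum_{\mathbf k}\frac{y^{\mathbf k}\langle a_{\mathbf k},\Delta\rangle}{|\mathbf k|+1}\Big|^2\le\prod_i\frac1{1-|y_i|^2}\sum_{\mathbf k}|\langle a_{\mathbf k},\Delta\rangle|^2 .
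$$
The product is at most $(1-\kappa^2)^{-1}$. Take expectations. ∎

### C.2. Proof of Proposition 4.2

Here the past includes the earlier $\zeta_t$. Constants $C$ do not depend on $C_0$ or $C_1$. For large $C_1$, we have $|\theta^\star|_\infty\le\delta/4$.

**Step 1: contraction.** Call a batch *good* if (A.7) holds for it. For a good batch and $\theta\in\mathbb B(\delta)$, (A.3), (A.7) and Cauchy–Schwarz give
$$\Big\|DF_j(\theta)-{\rm Id}+\frac\beta{L_j}\sum_{t\in\mathcal B_j}\mathsf A_t\Big\|\le C\beta(\delta+C_0^{-1/2}).$$
By (A.4), for small $\beta,\delta$ and large $C_0$,
$$\|DF_j\|\le\omega:=1-\beta c_1/2\quad\text{on }\mathbb B(\delta).\tag{C.1}$$

**Step 2: the pass started at the truth.** Initially set $\theta^j=\theta^\star$ for all $j\le J+1$. At round $t\in\mathcal B_k$, update
$$
\theta_t^k=\theta^k_{t-1}+\xi_t,\quad\xi_t=\beta\zeta_ts_tz_t/L_k,\qquad\theta_t^j=F_j(\theta_t^{j+1})\quad(j=k-1,\dots,1),
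$$
and leave $\theta^j_t=\theta^\star$ for $j>k$. At the end of batch $k$ we have $\theta^k=F_k(\theta^\star)$. Hence, for every $t\in\mathcal B_k$, the relations $\theta^j=F_j(\theta^{j+1})$, $j<k$, hold at time $t-1$ as well as at time $t$.

Let $\mathcal E_t$ be the event that all batches completed before round $t$ are good and that $|\theta^j_{t'}-\theta^\star|_\infty\le\delta/4$ for all $j$ and all $t'<t$. This event is determined by the past. Freeze all the processes once it fails.

On $\mathcal E_t$, consider any perturbation $\xi$ of $\theta^k_{t-1}$ with $\sqrt d\,\|\xi\|<\delta/2$. By (C.1), (A.1) and downward induction on $j$, it changes $\theta^j_{t-1}$ by at most $\omega^{k-j}\|\xi\|$ in norm. All perturbed points remain in $\mathbb B(\delta)$ and depend holomorphically on $\xi$. This applies to $\xi_t$, even with $\zeta_t$ replaced by any number of modulus at most 3, because then $\sqrt d\,\|\xi_t\|\le Cd/L\le C/C_0$. Thus $\Delta^j_t=\theta_t^j-\theta^j_{t-1}$ satisfies
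$$\|\Delta_t^j\|\le C\omega^{k-j}\sqrt d/L_k\qquad(j\le k).\tag{C.2}$$

**Step 3: exact centering.** Let $G$ be determined by the past and holomorphic on a neighborhood of these perturbations. Expanding in $\zeta_t$ and using (4.2),
$$\mathbb E_{t-1}[G(\xi_t)-G(0)\mid X_t,Y_t]=\beta s_t\,DG(0)z_t/L_k .$$
The right side has mean zero given the past and $X_t$. The maps $F_j$ with $j<k$ are determined by the past. Therefore each frozen process $\theta^j_t$ is a martingale.

**Step 4: conditional variances.** By (A.2) and (A.3), $\mathfrak v(\xi_t)\le C/L_k^2$ conditionally on the past. Apply Lemma C.1 to $\langle u,F_j(\cdot)\rangle$ for $\|u\|\le1$, with $\rho=\delta/2$, $M=\omega$ and $\kappa=C/C_0$. For large $C_0$ we have $1-\kappa^2\ge\omega$, so $\mathfrak v(\Delta^j_t)\le\omega\,\mathfrak v(\Delta_t^{j+1})$. Hence
$$\mathfrak v(\Delta^j_t)\le C\omega^{k-j}/L_k^2.\tag{C.3}$$

**Step 5: confinement.** A coordinate of $\theta/\lambda$ is a linear functional of norm at most $\sqrt d$. Consider such a coordinate of $\theta^j_t$. By (C.2) and (C.3), both its increments and its total conditional variance are at most
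$$Cd\sum_{k\ge j}\omega^{k-j}/L_k .$$
This is at most $Cd/L$ for every $j$. For $j=1$ it is at most $Cd/\ell$, because $L_k\ge\ell/(4k^2)$. Freedman's inequality and a union bound give, with probability at least $1-n^{-2}$,
$$\max_{j,t}|\theta^j_t-\theta^\star|_\infty\le CC_0^{-1/2}\le\delta/4,\qquad\max_t|\theta^1_t-\theta^\star|_\infty\le C_3\varepsilon\tag{C.4}$$
for a constant $C_3\ge1$. All batches are good with probability at least $1-n^{-2}$. On these two events, no freezing occurs.

**Step 6: the test function.** Choose $C_2$ so that $\theta^\star+\mathbb B(2C_3\varepsilon)\subset\mathbb B(C_2\varepsilon)$. Freeze $f(\theta_t^1)$ also once the second bound in (C.4) fails. By (C.2), $\sqrt d\,\|\Delta^1_t\|\le Cd/\ell\le C\varepsilon^2$. For large $C_1$, Step 3 therefore applies to $f(\theta^1_t)$, and so does Lemma C.1 with $\rho=C_3\varepsilon$ and $\kappa=1/2$.

Thus $f(\theta^1_t)$ is a martingale with increments at most $CM\sqrt d/\ell$. Its total conditional variance is at most $CM^2\sum_k\omega^{k-1}/L_k\le CM^2/\ell$. Since $d\log(1/\alpha)\le\ell$, Freedman's inequality bounds its final deviation from $f(\theta^\star)$ by $CM\sqrt{\log(1/\alpha)/\ell}$, with probability at least $1-C\alpha$.

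**Step 7: the actual pass.** On the events of Step 5, the final values $\theta^j_{\rm end}$ lie in $\mathbb B(\delta)$ and satisfy $\theta^j_{\rm end}=F_j(\theta^{j+1}_{\rm end})$, with $\theta^{J+1}_{\rm end}=\theta^\star$. Projection onto the convex set $\mathbb B(\delta)$ fixes them and is nonexpansive. By (C.1), for large $C_0$,
$$\|\tilde\theta-\theta^1_{\rm end}\|\le\omega^J\|\theta^\star\|\le n^{-2}.$$
By (A.1), $\tilde\theta\in\mathbb B(C_2\varepsilon)$, and so $|f(\tilde\theta)-f(\theta^1_{\rm end})|\le Mn^{-2}$. ∎

### C.3. Proof of Theorem 4.3

The function $f(\theta)=\psi^\circ(T(\theta))+|E|^{-1}\sum_Ew_t\{Y_t-p_t(\theta)\}$ is determined by $\mathcal F_{n-\ell}$. Its derivative splits as
$$
\begin{aligned}
Df(\theta)v={}&\langle\nabla(\psi^\circ\circ T)(\theta)-\gamma,v\rangle+\Big\langle\gamma-\frac1{|E|}\sum_E\hat I_tw_tz_t,\ v\Big\rangle\\
&-\frac1{|E|}\sum_Ew_t\{Dp_t(\theta)v-\hat I_t\langle z_t,v\rangle\}.
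\end{aligned}
$$
On $\mathbb B(C_2\varepsilon)$, the first term is at most $C\Lambda\varepsilon\|v\|$ by (A.5). The second is at most $\Delta_w\|v\|$. The third is at most $C\bar w\varepsilon\|v\|$ by (A.3), (A.7) and Cauchy–Schwarz. Apply Proposition 4.2 with $M=\Delta_w+C(\Lambda+\bar w)\varepsilon$. Finally, $f(\theta^\star)=\psi^\circ(T^\star)+|E|^{-1}\sum_Ew_ts_t$ is real, and (A.6) controls $\psi^\circ(T^\star)-\psi(T^\star)$. ∎

### C.4. Proof of Theorem 4.4

Work on the events of Proposition 4.1 and (A.7). Then $\hat A_E$ has eigenvalues in $[c,C]$, so $\|\hat h\|+\bar w\le C\sqrt{\bar d}$. For $v\in\bar\Theta_R$, the formula for $P$ gives
$$\|v-Pv\|\le C\bar d^{-1/4}\|v\|.\tag{C.5}$$

**Step 1: the imbalance.** By (4.3), the vector $u=\gamma-\hat A_E\hat h\in\Theta$ is orthogonal to $P\bar\Theta_R$. It therefore vanishes on the rows in $R$. Every other row of an entry in $\Omega$ belongs to a mode with $d_k<\sqrt{\bar d}$, so $|\langle\gamma,u\rangle|\le C\bar d^{1/4}\|u\|$.

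Write $\hat h=Pv$ with $v\in\bar\Theta_R$. Under $q$, a row $(k,i)\in R$ is used with probability at most $2/d_k$, and this row of $v$ has norm at most $\sqrt{d_k}\|v\|$. Given that it is used, $\mathbb E_q|u|_X^2\le C\|u\|^2$, because $u$ vanishes on that row and the other indices are uniform. Hence
$$\mathbb E_q|u|_X|v|_X\le C\bar d^{-1/4}\|u\|\|v\|.$$
With (C.5), this gives $|\langle u,\mathsf A_t\hat h\rangle|\le C\bar d^{-1/4}\|u\|\|\hat h\|$ for all $t$. Now use (A.7) in the identity $\|u\|^2=\langle\gamma-\hat A_E\hat h,u\rangle$ to obtain
$$\Delta_w=\|u\|\le C(\bar d^{1/4}+\sqrt{\bar d}\,\varepsilon).\tag{C.6}$$
By Theorem 4.3 and the choice of $\ell$,
$$\hat\psi_{\rm loc}-\psi(T^\star)=\frac1{n_1}\sum_Ew_ts_t+o_P\big(\sqrt{\bar d/n}\big).$$

**Step 2: comparison with the oracle.** For $v\in\bar\Theta_R$, let $H(v)$ be the centered version of $DT(\theta^\star)v$. The range of this map is $\mathbb T_R$. By (A.2), (A.3), (2.1) and (C.5), $\|H(v)-\dot TPv\|_F=o(\sqrt{d^\star})\|v\|$. So the deterministic basis of $\mathbb T_R$ can be written as $H_i=H(v_i)$, with bounded $\mathcal F_\ell$-measurable $v_i$.

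Put $\hat x_t=(\langle Pv_i,z_t\rangle)_i$ and $\hat g=(\langle\gamma,Pv_i\rangle)_i$. By (A.3) and (A.6), $\mathbb E_{t-1}|\hat x_t-x_t|^2=o(1)$ uniformly over $t\in E$, and $|\hat g-g|=o(\sqrt{\bar d})$. Let $\hat S=\sum_Es_t\hat x_t$ and $\hat{\mathcal I}=\sum_E\hat I_t\hat x_t\hat x_t^\top$. Equation (4.3) gives
$$\frac1{n_1}\sum_Ew_ts_t=\hat g^\top\hat{\mathcal I}^{-1}\hat S,\qquad\widehat{\rm se}_{\rm loc}^2=\hat g^\top\hat{\mathcal I}^{-1}\hat g .$$
Only $3\ell=o(n)$ rounds lie outside $E$. Orthogonality of martingale increments gives $\hat S-S_n=o_P(\sqrt n)$, and Cauchy–Schwarz gives $\hat{\mathcal I}-\mathcal I_n=o_P(n)$. Hence
$$\hat\psi_{\rm loc}=\psi_{\mathbb T_R}+o_P\big(\sqrt{\bar d/n}\big),\qquad\widehat{\rm se}_{\rm loc}^2={\rm se}^2_{\mathbb T_R}+o_P(\bar d/n).$$

**Step 3: the variance.** By (C.6), $\langle\gamma,\hat h\rangle=\langle\gamma,\hat A_E^{-1}\gamma\rangle+o(\bar d)$. By (A.6) and (A.7), $\|\hat A_E-\mathsf A^\star_{\bar\Pi}\|\le C(\varepsilon+\ell/n)$. Thus
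$$n\,\widehat{\rm se}_{\rm loc}^2=V_{\rm eff}(\bar\Pi)+o_P(\bar d).$$
Since $V_{\rm eff}(\bar\Pi)\asymp\bar d$, the three assertions follow. They also give $|g|^2\asymp\bar d$, so Theorem 3.1 applies. If $\mathcal I_n/n$ is asymptotically deterministic, apply the martingale CLT to linear combinations of $S_n/\sqrt n$. Its increments are $O(\sqrt{\bar d/n})$, so the Lindeberg condition holds. ∎

## Appendix D. Proofs for Section 5

### D.1. Proof of Theorem 5.1

The choice of $\ell$ implies (4.1) and $\Lambda\varepsilon=o(\sqrt{V_0})$. Restrict probabilities and expectations to the event of Proposition 4.1 and the event (A.7) for $\mathcal D_2$. Both are determined before $\mathcal D_3$. On them, $\|\gamma\|^2\asymp\|h_0\|^2\asymp\hat V\asymp V_0$.

**Step 1: stability of the weights.** Put $K_t=\hat I_tz_t\otimes z_t$, so that $h_t=({\rm Id}-K_t/L)h_{t-1}+\gamma/L$. Since $\|K_t\|\le L$,
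$$\|({\rm Id}-K_t/L)h_{t-1}\|^2\le\|h_{t-1}\|^2-\hat I_tw_t^2/L.\tag{D.1}$$
Let $\chi_t=\langle u,K_tu\rangle/L$, where $u=h_{t-1}/\|h_{t-1}\|$, or any fixed unit vector if $h_{t-1}=0$. Then $\|h_t\|\le e^{-\chi_t/2}\|h_{t-1}\|+\|\gamma\|/L$.

We have $0\le\chi_t\le C\bar d/L$ and $c_1/L\le\mathbb E_{t-1}\chi_t\le C/L$. By Freedman's inequality, with probability at least $1-n^{-2}$, every $L$ consecutive $\chi_t$ sum to at least $c_1/2$. On this event, $\max_t\|h_t\|\le C\sqrt{V_0}$.

Summing (D.1) now gives $Q_t\le CV_0(L+t)$. Hence $\tau\ge cn$, $\bar w\le C\sqrt{V_0}$ and $\widehat{\rm se}_{\rm on}^2\asymp V_0/n$. Summing (5.1) gives $\Delta_w=L\|h_\tau-h_0\|/\tau\le C\Lambda\varepsilon$. By Theorem 4.3,
$$
\tau\{\hat\psi_{\rm on}-\psi(T^\star)\}=\sum_{t\le\tau}w_ts_t+\sqrt{(n_1\hat V-Q_\tau)_+}\,Z+o_P\big(\sqrt{nV_0}\big).\tag{D.2}
$$

**Step 2: normality.** Write $Z$ as a sum of $n$ independent $N(0,1/n)$ variables, appended as further martingale increments. Reveal $X_t$ before $Y_t$. The increment $w_ts_t$ then has conditional variance $I(\eta^\star_t)w_t^2=\{1+O(\varepsilon)\}\hat I_tw_t^2$.

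With probability tending to one, $\max_tw_t^2\le C\bar dV_0=o(nV_0)$. This bounds the overshoot at $\tau$ and gives the Lindeberg condition. The conditional variances in (D.2) therefore sum to $\{1+o_P(1)\}n_1\hat V$. Since $\hat V$ is known before $\mathcal D_3$, the martingale CLT applies after division by $\sqrt{n_1\hat V}$.

**Step 3: efficiency.** Suppose the policy settles. Put $\varrho_t=\|\mathsf A_th^\star-\gamma\|$ and $w_t^\star=\langle H^\star_\Pi,X_t\rangle$. By (A.6), $\mathbb E\varrho_t^2=o(V_0)$ uniformly over the rounds after $\mathcal D_1$. With (A.7), this gives $\mathbb E\|h_0-h^\star\|^2=o(V_0)$, and hence $\hat V=V_{\rm eff}(\Pi)+o_P(V_0)$.

Expand the square in (5.1), using (A.4) and $\mathbb E_{t-1}\|K_th\|^2\le C\bar d\|h\|^2$. This gives
$$\mathbb E_{t-1}\|h_t-h^\star\|^2\le\Big(1-\frac cL\Big)\|h_{t-1}-h^\star\|^2+\frac CL\Big(\varrho_t^2+\frac{\bar dV_0}{L}\Big).$$
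Since $\bar d/L\to0$, we obtain $\max_t\mathbb E\|h_t-h^\star\|^2=o(V_0)$. By (A.3), $\max_t\mathbb E(w_t-w^\star_t)^2=o(V_0)$.

The variable $I(\eta_t^\star)(w_t^\star)^2$ has conditional mean $\langle H^\star_\Pi,A_{\Pi_t}H^\star_\Pi\rangle$, which equals $V_{\rm eff}(\Pi)+o(V_0)$ in $L^1$ uniformly in $t$. Its conditional variance is at most $C\bar dV_0^2$. Doob's inequality yields
$$\max_t|Q_t-tV_{\rm eff}(\Pi)|=o_P(nV_0).$$
So $\tau/n\to1$ in probability, and the term in $Z$ is negligible.

Replacing the sum in (D.2) by the sum of $w_t^\star s_t$ over all $n$ rounds has mean square cost
$$o(nV_0)+CV_0\{\ell+\mathbb E(n_1-\tau)\}=o(nV_0).$$
This proves the expansion and the convergence of $\widehat{\rm se}_{\rm on}$. The same law of large numbers gives $\sum_{t\le n}I(\eta_t^\star)(w_t^\star)^2=\{1+o_P(1)\}nV_{\rm eff}(\Pi)$. Hence $\hat\psi_{\rm on}=\psi_{\mathbb S}+o_P({\rm se}_{\mathbb S})$ for $\mathbb S={\rm span}(H^\star_\Pi)$, for which $|g|^2\asymp V_0$. ∎

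### D.2. Proof of Corollary 5.2

Every rotation of the data is again i.i.d., and $\mathsf A_t$ does not depend on $t$. By (A.6) and (A.7), we have $\Delta_w\le C\Lambda\varepsilon$, $\bar w\le C\Lambda$ and $\|h_0-h^\star\|\le C\Lambda\varepsilon$. Apply Theorem 4.3 with $\alpha=n^{-2}$.

Given the first two segments, the variables $(w_t-\langle H^\star_\Pi,X_t\rangle)s_t$ are centered. They have variance at most $C\Lambda^2\varepsilon^2$ and modulus at most $C\sqrt{\bar d}\Lambda\varepsilon$. By Freedman's inequality, their average is at most $C\Lambda\varepsilon\sqrt{\log n/n}$ with probability at least $1-n^{-2}$. Average over the four rotations. ∎

### D.3. Proof of Theorem 5.3

**Intuition.** We raise the scores of a small family of models. The policy hides the change by matching them with opponents that are slightly stronger than their records suggest, and then does the same for those opponents. Within $\frac18d\log d$ rounds, this process reaches too few models to be detected.

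**Step 1: two experiments.** Put $k=\lceil d^{1/8}\rceil$ and $\varrho=\log^{-2}d$. For $\mu\in\mathbb R^d$ with mean $\bar\mu$, give model $a$ the score $\mu_a-\bar\mu$ in every context. Direct calculation gives $V_0=d/k-1$ and $\Lambda^2=d/k+m-1$.

In both experiments, the variables $\mu_j-(-1)^j$, $j>k$, are independent with density proportional to $\exp(-4|y|\log d)$. In experiment 0, $\mu_1=\dots=\mu_k=0$ and sampling is uniform. In experiment 1, $\mu_1=\dots=\mu_k=\varrho$, and the policy is defined below. In both, $\max_{j>k}|\mu_j-(-1)^j|\le1/2$ with probability at least $1-1/d$. Also $\bar\mu=O_P(d^{-1/2})$, and the mean squared score tends to one. So Assumption 2.1 holds with probability tending to one.

Let $P_i(\mu,\mathsf h_t)$ be the joint density, in experiment $i$, of the random coordinates of $\mu$ and the history $\mathsf h_t$. Call a history *regular* if no model has played more than $2\log d$ times. In experiment 0 each count is binomial with mean at most $\frac14\log d$. Hence $\mathsf h_n$ is regular with probability at least $1-d(e/8)^{2\log d}\ge1-1/d$.

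**Step 2: the policy.** For $j>k$ and $\mu'$ vanishing on $[k]$, put
$$\rho_{j,t}(\mu')=P_0(\mu'-\varrho e_j,\mathsf h_t)/P_0(\mu',\mathsf h_t).$$
On regular histories, $|\log\rho_{j,t}|\le6\varrho\log d=6/\log d$.

Let $M_0=[k]$. If exactly one model in round $t$ belongs to $M_{t-1}$, add the other to form $M_t$. Otherwise let $M_t=M_{t-1}$. Put $\mu^{(t)}=\mu-\varrho1_{M_t}$. The vectors $\mu^{(t)}$ and $\mu$ give the same score gap in round $t$.

After a regular history, experiment 1 uses $\Pi_t(x)=q(x)r_t(x)/Z_t$, where $Z_t$ normalizes. Here $r_t(x)=\rho_{j,t-1}(\mu^{(t-1)})$ if $x$ would add $j$ to $M_{t-1}$, and $r_t(x)=1$ otherwise. After other histories it uses $q$. Thus $\Pi_t/q=1+O(1/\log d)$ uniformly.

The factor $r_t(X_t)$ converts $P_0(\mu^{(t-1)},\mathsf h_{t-1})$ into $P_0(\mu^{(t)},\mathsf h_{t-1})$. By induction, on regular histories,
$$P_1(\mu,\mathsf h_n)=P_0(\mu^{(n)},\mathsf h_n)\Big/\prod_{t\le n}Z_t .\tag{D.3}$$
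For a fixed history, $\mu\mapsto\mu'=\mu^{(n)}$ is a translation. So the two laws of $\mathsf h_n$ merge in total variation provided $\sum_t|Z_t-1|\to0$ in probability when $(\mu',\mathsf h_n)$ has law $P_0$.

**Step 3: the normalizers.** We have
$$Z_t-1=\binom d2^{-1}|M_{t-1}|\sum_{j\notin M_{t-1}}\{\rho_{j,t-1}(\mu^{(t-1)})-1\}.$$
Under $P_0$, the process $N_t=\sum_{j>k}\{\rho_{j,t}(\mu')-1\}$ is a mean-zero martingale, because each $\rho_{j,t}(\mu')$ is a likelihood ratio. Its initial terms are independent and bounded. While the history is regular, each round changes at most two terms, by bounded amounts. Doob's inequality gives $\max_t|N_t|=O_P(\sqrt n)$.

The vectors $\mu^{(t-1)}$ and $\mu'$ differ only on $M_n$, and $\rho_{j,t-1}$ depends only on the scores of $j$ and its opponents. Replacing one vector by the other therefore alters at most $|M_n|(1+2\log d)$ terms.

Round $t$ adds a model with conditional probability at most $2|M_{t-1}|/d$. Hence $\mathbb E|M_n|\le ke^{2n/d}\le2d^{3/8}$. Altogether, on regular histories,
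$$\sum_t|Z_t-1|\le\frac{Cn|M_n|}{d^2}\Big(\max_t|N_t|+|M_n|\log d\Big)=O_P(d^{-1/8}\log^2d).$$

**Step 4: conclusion.** The target equals $o_P(\varrho)$ in experiment 0 and $\varrho+o_P(\varrho)$ in experiment 1, while the laws of the data merge. So in one of the experiments, $\check\psi$ errs by at least $\varrho/3$ with probability at least $1/2-o(1)$. The same bound then holds for some value of $\mu$ that satisfies Assumption 2.1, together with its policy. ∎
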